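\documentclass[fleqn,11pt]{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\qed}{\hfill$\Box$\par\smallskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Scheduling unreliable jobs on $m$ identical parallel machines is\\
$(1-\eps)$-approximable in $2^{\tilde O(1/\sqrt{\eps})}$ plus polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study the scheduling of unreliable jobs on $m$ identical machines, with $m$ part of the input. A job pays a reward if it succeeds and blocks its machine if it fails. Agnetis and Lidbetter showed that a greedy rule obtains a fraction $0.8531$ of the maximum expected reward. We give a deterministic algorithm that obtains a fraction $1-\eps$ in time $2^{\tilde O(1/\sqrt\eps)}$ plus a polynomial in the input length. Under the Satisfiability Hypothesis of Stearns and Hunt, the square root cannot be replaced by a smaller power. We also obtain the ratio $1-O(\log^2k/k)$ in polynomial time when probabilities and rewards depend on the machine, provided that the machines come in classes of at least $k$ identical copies.
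\end{abstract}

\section{Introduction}\label{sec:intro}

An instance $I$ of the \emph{Unreliable Job scheduling Problem} (UJP) of Agnetis, Detti, Pranzo and Sodhi \cite{ADPS} has $m$ identical machines and $n$ jobs. Job $j$ succeeds with probability $\pi_j\in(0,1)$, independently of the other jobs, and then pays a reward $r_j>0$. All data are rational, and $|I|$ denotes the input length. A schedule fixes a sequence of jobs for each machine in advance, and a machine stops for good at its first failure. We seek a schedule of maximum expected reward, and denote this maximum by $\OPT$.

Agnetis and Lidbetter \cite{AL}, extending the two-machine analysis of \cite{ADP}, proved that the Largest-Z-ratio-First (LZF) algorithm always earns at least $0.8531\,\OPT$, and that their bound is tight for this algorithm. We know of no better published guarantee for general $m$; see \cite{ALPS} for a recent account of the literature.

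Here we replace the constant by $1-\eps$ and determine, up to lower-order terms in the exponent and under a complexity hypothesis, how much time this takes. Theorem~\ref{thm:main} gives a $(1-\eps)$-approximation in time
\[
2^{\tilde O(1/\sqrt\eps)}+|I|^{O(1)},
\]
where $\tilde O$ hides a power of $\log(1/\eps)$. In particular, one polynomial-time algorithm has a ratio that tends to $1$ as $|I|$ grows. Proposition~\ref{prop:tight} shows that, under the Satisfiability Hypothesis, time $2^{O(\eps^{-1/2+\delta})}|I|^{O(1)}$ is impossible for every fixed $\delta>0$. Finally, Theorem~\ref{thm:many} gives the ratio $1-O(\log^2m/m)$ in polynomial time. It also covers machine-dependent data, with $m$ replaced by the size of the smallest class of identical machines.

Section~\ref{sec:review} contains notation and related work. The scheme and its lower bound are in Section~\ref{sec:scheme}, and the bound for many machines is in Section~\ref{sec:many}.

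\section{Unreliable Job scheduling Problem}\label{sec:review}

We allow schedules to omit jobs, since appending them can only help. We may assume that the input has $m<n$. Let
\[
q_j=1-\pi_j,\qquad w_j=\pi_jr_j,\qquad p_j=-\ln\pi_j,\qquad Z_j=w_j/q_j .
\]
We call $p_j$ the \emph{length} of job $j$ and $Z_j$ its \emph{Z-ratio}. For a sequence $B$ of jobs, let $q(B)=1-\prod_{j\in B}\pi_j$, let $w(B)$ be the expected reward of $B$ on a machine of its own, and let $v(B)=(q(B),w(B))$. Concatenation satisfies
\begin{align}
v(BC)&=v(B)+(1-q(B))\,v(C),\label{eq:concat}\\
w(CB)-w(BC)&=q(B)w(C)-q(C)w(B).\label{eq:swap}
\end{align}
Equation \eqref{eq:swap} gives the known rule that each machine should process its jobs by non-increasing Z-ratio \cite{Mitten,ADPS}. For $B$ in this order, telescoping gives
\begin{equation}\label{eq:layer}
w(B)=\int_0^\infty\Big(1-\exp\Big(-\sum_{j\in B:\,Z_j\ge z}p_j\Big)\Big)\,dz ,
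\end{equation}
which is the decomposition used in \cite{AL}. If $BC$ is in this order, then $w(BC)\ge w(CB)\ge w(C)$. Hence deleting all jobs that are reached with probability at most $u$ costs at most a fraction $u$ of the reward.

LZF takes the jobs by non-increasing Z-ratio and appends each to the machine most likely to be still working. We use it only to normalize. After scaling the rewards so that LZF earns $m/2$, the bound of \cite{AL} gives
\begin{equation}\label{eq:norm}
m/2\le \OPT\le m .
\end{equation}

When all Z-ratios are equal, \eqref{eq:layer} makes UJP a load balancing problem of the kind studied by Alon et al.\ \cite{AAWY}. The closest predecessor of our work is the paper of Chen, Tao and Verschae \cite{CTV} on minimizing a sum of fixed powers of the machine loads. They give a scheme with running time $2^{\tilde O(1/\sqrt\eps)}+n^{O(1)}$, and an essentially matching lower bound under the Exponential Time Hypothesis. We take two ideas from them. The first is that errors of order $\sqrt\eps$ in an optimal solution need only cost $\eps$. The second is to prove hardness by combining short probabilistically checkable proofs with progression-free sets.

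With distinct Z-ratios, the reward of a machine is not a function of its load. It depends on the whole profile in \eqref{eq:layer}, and rounding errors accumulate along the machine. Most of our proof deals with this difficulty. For the related objective of total weighted completion time, approximation schemes are given in \cite{SW,EL}, and Lemma~\ref{lem:reduce} uses rounding and grouping steps that are standard in that literature.

Our lower bound uses the \emph{Satisfiability Hypothesis} of Stearns and Hunt \cite{SH} in the following form: for no $\delta>0$ can 3SAT with $s$ clauses be decided deterministically in time $2^{O(s^{1-\delta})}$. We do not assume the stronger Exponential Time Hypothesis.

\section{An approximation scheme}\label{sec:scheme}

The proof consists of five lemmas. Lemma~\ref{lem:reduce} reduces the instance to size polynomial in $1/\eps$. Lemmas~\ref{lem:chain} and~\ref{lem:res} show that the positions in an optimal schedule lie on one monotone curve, and that long stretches of jobs with different Z-ratios use different parts of it. We then describe a dynamic program that assembles sequences of jobs and compares partial solutions by their coarse labels. Lemma~\ref{lem:loss} shows that confusing sequences with equal labels causes only a second-order loss. Lemma~\ref{lem:width} shows that few labels are needed at any one time. Throughout, $1/\eps$ is an integer larger than a suitable absolute constant.

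\begin{lemma}\label{lem:reduce}
In time polynomial in $|I|$ and $1/\eps$ one can construct an instance $I'$ with $|I'|\le\eps^{-O(1)}$, at most $\eps^{-29}$ jobs, and all $q_j\ge\eps^6$. Within the same time bound, any $(1-\eps)$-approximate schedule for $I'$ can be turned into a $(1-O(\eps))$-approximate schedule for $I$.
\end{lemma}
Proof. Assume \eqref{eq:norm}. We make four modifications, each losing $O(\eps)m$.

\emph{Step 1: Z-ratios.} Delete the jobs with $Z_j<\eps$. By \eqref{eq:layer} this loses at most $\eps m$. Next set aside the jobs with $Z_j>\eps^{-2}$. The optimum is at most the sum of their $w_j$ plus the optimum of the remaining jobs.

A job set aside with $q_j>\eps$ has $w_j>1/\eps$, so there are at most $\eps m$ such jobs. Give each its own machine. This leaves $m_1\ge(1-\eps)m$ machines, and lowers the optimum of the remaining jobs by at most a fraction $\eps$.

Put the other jobs set aside at the front of these $m_1$ machines, moving to the next machine once the sum of the $q_j$ reaches $\eps$. They all fit, since otherwise they would earn at least $m_1\eps^{-2}(1-e^{-\eps})>m$. Each front succeeds with probability at least $1-2\eps$, so we lose at most a further fraction $2\eps$.

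The remaining Z-ratios lie in $[\eps,\eps^{-2}]$. Round them down to the form $\eps(1+\eps)^i$, keeping the lengths. At most $\eps^{-2}$ values remain.

\emph{Step 2: small jobs.} For each Z-ratio, concatenate the jobs with $q_j<\eps^5$ into packets with $q\in[\eps^5,2\eps^5)$, and discard one incomplete packet. A packet acts as a single job with the same Z-ratio and length at most $3\eps^5$.

Given a schedule, let each machine in turn take packets as long as they fit into the length it had spent on small jobs of this ratio. A machine that refuses a packet falls short by less than $3\eps^5$. If the packets run out, the total shortfall is the length of the discarded packet. By \eqref{eq:layer}, each machine thus loses at most $3\eps^5\cdot\eps^{-2}\cdot\eps^{-2}=3\eps$.

\emph{Step 3: lengths.} Keeping $Z_j$, replace $\pi_j$ by $(1-\eps^6)^i$, where $i\le\eps^{-7}$ is the largest integer for which this is at least $\pi_j$. Either $p_j$ decreases by at most a fraction $2\eps$, or the new probability is below $\eps$. By concavity, the integrand in \eqref{eq:layer} loses at most a fraction $2\eps$. There are now at most $\eps^{-9}$ job types, and all lengths are at least $\eps^5/2$.

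\emph{Step 4: multiplicities.} Let $k=\max\{1,\lfloor\eps^{13}m_1\rfloor\}$. Divide the number of machines, and the number of jobs of each type, by $k$ and round down. A schedule for the result will be copied $k$ times.

To bound the loss when $k>1$, consider the linear program with one variable for each multiset of types on a machine. It has one constraint for each type and one for the number of machines. A basic optimal solution has at most $\eps^{-9}+1$ positive variables. Dividing it by $k$ and rounding down gives a schedule for the smaller instance. No machine earns more than $\eps^{-2}$, so the $k$ copies together lose at most $k(\eps^{-9}+1)\eps^{-2}\le\eps m$.

At most $2\eps^{-13}$ machines remain. A job preceded by $\eps^{-6}$ others is reached with probability below $\eps$. We may therefore keep at most $2\eps^{-19}$ jobs of each type. This is $I'$. By \eqref{eq:layer}, undoing the roundings and sorting each machine does not decrease the reward. \qed

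From now on we work with $I'$, normalized again to satisfy \eqref{eq:norm}. Let $L=2000\lceil\log_2(1/\eps)\rceil$, and let $\eta$ be a power of two with $\eps\le\eta\le\sqrt\eps$, to be chosen later. We write $x\lesssim y$ if $x\le L^cy$ for an absolute constant $c$. Since $\eps$ is small, each quantity that we bound by $\lesssim\eta$ is at most $1/2$.

Number the jobs so that $Z_1\ge\dots\ge Z_n$. Fix an optimal schedule $S^*$ in which each machine follows this order. A \emph{junction} is a position on a machine of $S^*$, either between two consecutive jobs or at one end. For a junction $a$, let $u_a$ be the probability of reaching it, and let $A_a=w(C)$, where $C$ is the sequence of all jobs after it.

\begin{lemma}\label{lem:chain}
Any two junctions satisfy $(u_a-u_b)(A_a-A_b)\ge0$. If $u_a<1$, then $A_a\le1$.
\end{lemma}
Proof. Along a machine, both $u$ and $A$ are non-increasing. If $a$ and $b$ are on different machines, exchanging the sequences after them changes the reward by $-(u_a-u_b)(A_a-A_b)$, which cannot be positive. For the second claim, take $b$ to be the start of a machine that earns at most $\OPT/m\le1$. \qed

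Call $a$ \emph{inner} if $\eta^2\le u_a<1$, and give it the coordinate
\[
\sigma_a=\ln(1/u_a)+1-A_a\in[0,L/4].
\]
By Lemma~\ref{lem:chain}, inner junctions satisfy
\begin{equation}\label{eq:chain}
|\sigma_a-\sigma_b|=|\ln u_a-\ln u_b|+|A_a-A_b|.
\end{equation}
A \emph{$\rho$-cell} is an interval $[i\rho,(i+1)\rho)$ of coordinates, with $i$ an integer. The $(1/L)$-cells are called \emph{stages}; at most $L^2$ of them are used. The jobs between the first and the last inner junction of a machine in a stage form a \emph{run}. A \emph{block} is a nonempty sequence of consecutive jobs of a run. Its \emph{span} $|B|<1/L$ is the difference between the coordinates of its ends.

For any nonempty sequence $B$, let $\ell(B)=q(B)+w(B)$ and $\theta(B)=w(B)/\ell(B)$. For single jobs, $\theta_j=Z_j/(1+Z_j)$ is non-increasing in $j$. By \eqref{eq:concat}, $\theta(BC)$ lies between $\theta(B)$ and $\theta(C)$. A block from $a$ to $b$ has $w(B)=A_a-A_b+q(B)A_b$, and $q(B)$ lies between one half of its total length and its total length. Hence
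\begin{equation}\label{eq:span}
|B|/2\le\ell(B)\le2|B| .
\end{equation}

Divide $[0,1)$ repeatedly into four equal half-open intervals, stopping at length $\eta^2$. The intervals obtained are the \emph{nodes} of a tree with root $[0,1)$. Write a node as $D=[\theta_D,\theta_D+\kappa_D^2)$, so that $\kappa_D$ is a power of two, equal to $\eta$ at the leaves. A \emph{$D$-block} is a block all of whose jobs have $\theta_j\in D$. A junction is \emph{$(D,\rho)$-deep} if it is the end of one $D$-block and the start of another, each of span at least $4\rho/\kappa_D$.

\begin{lemma}\label{lem:res}
There are powers of two $\rho_D\ge\eta^3$ with $\sum_D\rho_D\lesssim\eta$ such that, for each node $D$, the $(D,\rho_D)$-deep junctions of all machines lie in at most $1/\eta$ of the $\rho_D$-cells.
\end{lemma}
Proof. Let $\rho\le1$, and let $D$ and $D'$ be non-adjacent nodes of the same length $\kappa^2$, with $D$ to the left of $D'$. We claim that a $(D,\rho)$-deep junction $a$ and a $(D',\rho)$-deep junction $b$ cannot share a $\rho$-cell. Suppose that they do. Let $P$ be the $D$-block before $a$, and $Q$ the $D'$-block after $b$.

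If $a$ and $b$ are on one machine, then $Q$ lies between them, which is impossible as $|Q|>\rho$. Otherwise, exchange the sequences after $a$ and $b$. By \eqref{eq:chain} this loses at most $2u_a\rho^2$. Now $Q$ directly follows $P$. By \eqref{eq:swap} and \eqref{eq:span}, reversing their order gains at least
\[
u_a\,\ell(P)\,\ell(Q)\,\big(\theta(Q)-\theta(P)\big)\ge u_a(2\rho/\kappa)^2\kappa^2=4u_a\rho^2 .
\]
This contradicts optimality and proves the claim. So a $\rho$-cell contains $(D,\rho)$-deep junctions for at most two nodes $D$ of each length.

Let $\rho_D$ be the least power of two that is at least $\eta^3$ and satisfies the bound on the number of cells. Then $\rho_D\le2L\eta$, since for $\rho\ge L\eta$ there are at most $1/\eta$ cells altogether. If $\rho_D=\rho>\eta^3$, then the $(D,\rho/2)$-deep junctions meet more than $1/\eta$ of the at most $L/\rho$ cells of length $\rho/2$. By the claim, at most $2L\eta/\rho$ nodes of a given length have $\rho_D=\rho$, and they contribute at most $2L\eta$ to the sum. There are $O(L)$ lengths and $O(L)$ values of $\rho$. The nodes with $\rho_D=\eta^3$ contribute at most $2\eta$, because there are at most $2\eta^{-2}$ nodes. \qed

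\paragraph{Cutting the optimal schedule.}
Call a job \emph{retained} if $S^*$ reaches it with probability at least $\eta^2$. The other jobs earn at most $\eta^2m$ in total. The numbers $A_a$ continue to refer to the whole of $S^*$.

We partition the retained jobs of each machine into consecutive \emph{segments}, called \emph{singles} and \emph{bundles}. Each retained job outside the runs is a single. This includes the first job of the machine. Each run is processed by the following procedure, starting at the root. Empty parts are skipped.

\begin{quote}
\textsc{Split}$(B,D)$, for a $D$-block $B$. If $D$ is a leaf, make $B$ a bundle of $D$. Otherwise:

(1) Remove the longest initial part of span at most $4\rho_D/\kappa_D$ as a bundle of $D$, and remove the next job as a single.

(2) From what is left, remove the longest final part of span at most $4\rho_D/\kappa_D$ as a bundle of $D$, and remove the job before it as a single.

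(3) Divide the remainder into at most four blocks, one for each child of $D$, and process them recursively.
\end{quote}

A \emph{cut} is a junction between two segments. All cuts are inner. Every junction of the remainder in (3) is $(D,\rho_D)$-deep. So a cut made by a call at a child of $D$ is $(D,\rho_D)$-deep, and we give it \emph{resolution} $\varrho=\rho_D$. All other cuts have resolution $\varrho=\eta$.

To control errors in the same way on all machines, we list the roles that a cut can play, and call them \emph{slots}. The list of a leaf is empty. A non-leaf node $D$ has seven slots of its own, one for each boundary between the eight possible parts in \textsc{Split}. Its list consists of two own slots, then the lists of its children by decreasing $\theta$, separated by own slots, and then two more own slots. The list of a stage consists of an entry slot, a copy of the list of the root, and an exit slot. Concatenate the lists of the stages in increasing order.

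A cut made strictly inside $B$ by \textsc{Split}$(B,D)$ gets the corresponding own slot of $D$ in its stage. If empty parts make several slots correspond, it gets the first. Any other cut is the first or the last junction of its machine in its stage. It gets the entry slot if it is the first, and the exit slot otherwise. The construction has two properties.
\begin{itemize}
\item Slots increase strictly along each machine.
\item If a bundle of a non-leaf node $D$ lies between consecutive cuts $a$ and $b$, then there is an own slot of $D$ between their slots, inclusive. Indeed, either the call that made the bundle made $a$ or $b$, or their slots enclose the entire list of $D$.
\end{itemize}
A slot $s$ determines the resolution $\varrho_s$ of its cuts. Let $c_s=\varrho_s+\rho_D$ for an own slot of $D$, and $c_s=\eta$ for an entry or exit slot. Lemma~\ref{lem:res} gives $\sum_sc_s\lesssim\eta$. Writing $\kappa_C=\kappa_D$ for a bundle $C$ of $D$, we have on each machine
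\begin{equation}\label{eq:budget}
\sum_{\text{cuts }a}\varrho_a\lesssim\eta,\qquad
\sum_{\text{bundles }C}\kappa_C|C|\lesssim\eta .
\end{equation}
For the second bound, the bundles of leaves contribute at most $\eta L$. In each stage, a non-leaf node $D$ has at most two bundles, each contributing at most $4\rho_D$.

\paragraph{The dynamic program.}
A \emph{label} consists of a \emph{test} $K\subseteq\mathbb R^2$ and a \emph{price} $g\in\mathbb R^2$. A \emph{piece} is a nonempty sequence $B$ of jobs together with a label such that $v(B)\in K$. Its \emph{score} is $g\cdot v(B)$. A \emph{state} is a collection of pieces on disjoint sets of jobs. Its score is the sum of their scores, and its \emph{signature} is the multiset of their labels. Starting from the empty state, we allow two moves.
\begin{itemize}
\item \emph{Read} the next job in the order $1,\dots,n$, and either discard it or make it a piece.
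\item \emph{Merge} two pieces $B$ and $C$ into the piece $BC$.
\end{itemize}
The new piece may receive any label whose test it passes, from a family $\mathcal L$ defined below.

The algorithm fills a table indexed by the number of jobs read, the number of merges, and a signature with at most $W$ distinct labels. In order of the number of moves, it applies every move to every stored state. Each entry keeps the highest-scoring state generated for it. At the end, among the stored states with all jobs read and at most $m$ pieces, it returns one with the largest sum of $w(B)$, placing the pieces on separate machines.

To analyze the algorithm we use one particular sequence of moves, the \emph{plan}. Fix a balanced binary tree on the jobs of each bundle, in their order. The plan builds each bundle by merging along this tree, and builds each machine by appending its segments from left to right. It discards the jobs that are not retained, and performs each merge as soon as both parts are present. It uses four kinds of label.

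\emph{Final and exact labels.} The entire retained sequence of a machine gets the test $\mathbb R^2$ and the price $(0,1)$. A single $j$ that is not first on its machine gets the test $\{v(j)\}$ and the price $0$.

\emph{Prefix labels.} Consider the sequence from the start of a machine to a cut $a$ with slot $s$. Put
\[
\Phi_a=80\Big(c_s+2\sum_{s'<s}c_{s'}\Big)+20\eta\sigma_a\lesssim\eta .
\]
Round the ends of $[u_ae^{-\Phi_a},u_ae^{\Phi_a}]$ outwards to integer powers of $1+\varrho_a$. The test requires $1-q$ to lie in the resulting interval. The price is $(-\tilde A,1)$, where $\tilde A$ is $A_a$ rounded down to a multiple of $\varrho_a$.

\emph{Bundle labels.} For any sequence $B$ of $S^*$ from junction $a$ to junction $b$, let $G(B)=u_a(-A_b,1)$. Replacing $B$ by another sequence $B'$, possibly empty, changes the reward of that machine by exactly
\begin{equation}\label{eq:grad}
G(B)\cdot\big(v(B')-v(B)\big).
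\end{equation}
Now let $B$ be the block at a vertex of height $\nu$ in the tree of a bundle of $D$, and write $\kappa=\kappa_D$. We use the linear coordinates $\ell=q+w$ and $\tau=w-\theta_D\ell$. Note that $0\le\tau\le\kappa^2\ell$ whenever $\theta\in D$. In these coordinates
\[
G(B)\cdot v=\mu\ell+\gamma\tau,\qquad
\mu=u_a\big(\theta_D-(1-\theta_D)A_b\big),\qquad \gamma=u_a(1+A_b),
\]
with $\mu\in[-1,1]$ and $\gamma\in[0,2]$. Round $\mu$ down to a multiple $\tilde\mu$ of $\eta$, and $\gamma$ down to a multiple $\tilde\gamma$ of $\eta/\kappa$. The price is given by $g\cdot v=\tilde\mu\ell+\tilde\gamma\tau$. With $\beta=1+\kappa/L$ and $i=\lfloor\log_\beta\ell(B)\rfloor$, the test is
\[
\theta\in D\quad\text{and}\quad\beta^{\,i-41\nu}\le\ell\le\beta^{\,i+1+41\nu}.
\]

Let $\mathcal L$ consist of all labels of these four forms, with the parameters ranging as follows. Resolutions are powers of two in $[\eta^3,1]$. The rounded prices $\tilde A,\tilde\mu,\tilde\gamma$ range over their grids within $[-2,2]$. The height satisfies $\nu\le\lceil\log_2n\rceil$, and all integer exponents have absolute value at most $\eta^{-4}$. This family contains the labels of the plan, has size $\eps^{-O(1)}$, and can be listed without knowing $S^*$. All tests and prices are rational, with $\eps^{-O(1)}$ bits.

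\begin{lemma}\label{lem:loss}
One can assign a number $E_{B,C}\ge0$ to each merge $(B,C)$ of the plan, with total $\lesssim\eta^2m$, so that the following holds. If disjoint sequences $B'$ and $C'$ pass the tests of $B$ and $C$, then $B'C'$ passes the test of $BC$. Moreover, with these labels, the change in score caused by merging $B'$ and $C'$ is at least that caused by merging $B$ and $C$, minus $E_{B,C}$.
\end{lemma}
Proof. Write $\delta_B=v(B')-v(B)$, and define $\delta_C$ and $\delta_{BC}$ likewise. We write $\delta q_B,\delta w_B,\delta\ell_B,\delta\tau_B$ for the changes in the individual coordinates.

\emph{Tests within a bundle.} Let $B$ have a bundle label. Then $|\log_\beta(\ell(B')/\ell(B))|\le41\nu+1\le L$, so $|\ln(\ell(B')/\ell(B))|\le\kappa$. It follows that $|\delta\ell_B|\le2\kappa\ell(B)$ and $|\delta\tau_B|\le3\kappa^2\ell(B)$. Also $q(B),q(B')\le1/2$. Using \eqref{eq:span}, we get
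\begin{align}
&|\delta q_B|,\,|\delta w_B|\le10\kappa|B|,\qquad
\Big|\ln\frac{1-q(B')}{1-q(B)}\Big|\le20\kappa|B|,\label{eq:dev}\\
&|(g_B-G(B))\cdot\delta_B|\le\eta|\delta\ell_B|+(\eta/\kappa)|\delta\tau_B|\le10\eta\kappa|B|.\label{eq:price}
\end{align}
Suppose that $BC$ has height $\nu$ in the tree of a bundle. We have $\ell(B'C')=\ell(B')+(1-q(B'))\ell(C')$ and $20\kappa|B|\le40\ln\beta$. Therefore
\[
|\log_\beta(\ell(B'C')/\ell(BC))|\le41(\nu-1)+1+40=41\nu .
\]
Since also $\theta(B'C')\in D$, the test is passed.

\emph{Tests for prefixes.} Let $B$ be a prefix ending at the cut $a$. Then $\ln(1-q(B'))$ is within $\Phi_a+\varrho_a\lesssim\eta$ of $\ln u_a$. In particular,
\begin{equation}\label{eq:prefix}
|\delta q_B|\lesssim\eta,\qquad|\delta q_B|\le u_a,\qquad|(g_B-G(B))\cdot\delta_B|\lesssim\varrho_a\eta .
\end{equation}
If $BC$ has the final label, there is no test to check. Otherwise, let it end at the cut $b$. Appending $C'$ adds nothing to the logarithmic error if $C$ is a single. By \eqref{eq:dev}, it adds at most $20\eta(\sigma_b-\sigma_a)$ if $C$ is a bundle of a leaf, and at most $80\rho_D$ if $C$ is a bundle of a non-leaf node $D$. On the other hand, if $s_a<s_b$ are the two slots, then
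\[
\Phi_b-\Phi_a\ge80\sum_{s_a\le s\le s_b}c_s+20\eta(\sigma_b-\sigma_a).
\]
By the properties of slots, this covers $\varrho_a$ plus the added error in each case. So the test is passed.

\emph{Scores.} Expanding \eqref{eq:concat} gives
\[
\delta_{BC}=\delta_B-\delta q_B\,v(C)+(1-q(B))\,\delta_C-\delta q_B\,\delta_C .
\]
The definition of $G$ gives $G(C)=(1-q(B))G(BC)$ and $G(B)\cdot\delta_B=G(BC)\cdot(\delta_B-\delta q_B\,v(C))$. Hence the first-order terms cancel:
\begin{equation}\label{eq:second}
G(BC)\cdot\delta_{BC}-G(B)\cdot\delta_B-G(C)\cdot\delta_C=-\delta q_B\,\big(G(BC)\cdot\delta_C\big).
\end{equation}
The difference between the two changes in score is the left side of \eqref{eq:second} with the prices $g$ in place of $G$. We may thus take $E_{B,C}$ to be any bound on the absolute value of the right side plus the three \emph{price errors} $|(g_X-G(X))\cdot\delta_X|$, for $X=B,C,BC$. We sum such bounds over one machine.

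Each piece takes part in at most two merges. The blocks at one depth of a bundle's tree are disjoint, and there are at most $L$ depths. By \eqref{eq:budget}, \eqref{eq:price} and \eqref{eq:prefix}, the price errors of bundle and prefix labels sum to $\lesssim\eta^2$. Exact labels have no error.

If $BC$ has the final label and ends at $b$, its price error is $A_b|\delta q_{BC}|$. This vanishes unless a discarded job follows $b$. In that case $u_b<\eta^2$ and $C$ is a single $j$. By \eqref{eq:prefix}, the error is then at most $\pi_j|\delta q_B|\le u_b<\eta^2$.

It remains to bound the right side of \eqref{eq:second}. Both entries of $G(BC)$ have absolute value at most $1$, by Lemma~\ref{lem:chain}. In every merge $|\delta q_B|\lesssim\eta$, either by \eqref{eq:prefix}, or by \eqref{eq:dev} and \eqref{eq:budget}. So the right side is zero if $C$ is a single, and is $\lesssim\eta\kappa|C|$ in absolute value otherwise. By \eqref{eq:budget}, these terms also sum to $\lesssim\eta^2$. \qed

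\begin{lemma}\label{lem:width}
Every state of the plan has $\lesssim1/\eta$ distinct labels.
\end{lemma}
Proof. Let $k$ be the last job read. The machine that holds $k$ in $S^*$ has $O(L)$ pieces, so we ignore it. On every other machine, all available merges have been performed. Such a machine has at most one prefix or final piece, possibly followed by pieces of one unfinished bundle. It has at most one piece at each depth of that bundle's tree. Call a node \emph{current} if it contains $\theta_k$. There are $O(L)$ current nodes.

\emph{Prefix labels.} Suppose that a prefix ends at a cut made by \textsc{Split}$(B,D)$. Its last job lies in $B$ and has been read. The next segment also lies in $B$ and contains an unread job. Since $\theta_j$ is monotone in $j$, the node $D$ is current. Thus only $\lesssim1$ slots occur, including the entry and exit slots.

The cuts with slot $s$ lie in $\lesssim1/\eta$ of the $\varrho_s$-cells. This follows from Lemma~\ref{lem:res} for slots of non-root nodes, and is immediate for the other slots, which have resolution $\eta$. For a fixed slot and cell, \eqref{eq:chain} shows that $A_a$ and $\ln u_a\pm\Phi_a$ each vary by at most $2\varrho_s$. They therefore give $O(1)$ labels.

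\emph{Bundle labels.} An unfinished bundle has both read and unread jobs, so its node $D$ is current. Group the pieces by $D$, by depth and height in their tree, and by $\tilde\gamma$. For each $D$ there are $\lesssim\kappa/\eta$ groups, where $\kappa=\kappa_D$. It suffices to show that a group has $\lesssim1/\kappa$ different pairs $(i,\tilde\mu)$.

Two pieces $P,Q$ of a group lie on different machines and have $|\gamma_P-\gamma_Q|\le\eta/\kappa$. Exchanging them in $S^*$ cannot increase the reward. By \eqref{eq:grad},
\[
(\mu_P-\mu_Q)(\ell_P-\ell_Q)\ge-(\gamma_P-\gamma_Q)(\tau_P-\tau_Q)\ge-\eta\kappa\max\{\ell_P,\ell_Q\}.
\]
If $i_P\ge i_Q+2$, then $\ell_P-\ell_Q\ge\kappa\ell_P/(2L)$. Hence
\begin{equation}\label{eq:mono}
\mu_P\ge\mu_Q-2L\eta\qquad\text{whenever }i_P\ge i_Q+2 .
\end{equation}
Next, move $P$ to the junction $a$ at which $Q$ starts. Removing $P$ loses $G(P)\cdot v(P)$. Inserting it gains
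\[
u_a\big(w(P)-A_aq(P)\big)\ge G(Q)\cdot v(P)-|Q|\,\ell_P .
\]
Optimality and \eqref{eq:budget} give $\mu_Q-\mu_P\le\eta\kappa+|Q|\lesssim\eta/\kappa$. So the values of $\mu$ in the group have range $\lesssim\eta/\kappa$.

Since $\eps^6\le\ell\le1$, only $\lesssim1/\kappa$ values of $i$ occur. For each of them, let $x_i$ and $y_i$ be the least and greatest $\mu$ in the group. If $i<i'$ are consecutive occurring values of one parity, then $y_i\le x_{i'}+2L\eta$ by \eqref{eq:mono}. Telescoping for each parity gives $\sum_i(y_i-x_i)\lesssim\eta/\kappa$. The number of pairs $(i,\tilde\mu)$ is at most $\sum_i\big((y_i-x_i)/\eta+2\big)\lesssim1/\kappa$. \qed

The main result follows by combining the lemmas.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given an instance $I$ of UJP and $\eps\in(0,1/2)$, finds a schedule of expected reward at least $(1-\eps)\OPT$ in time $2^{\tilde O(1/\sqrt\eps)}+|I|^{O(1)}$. The hidden constants are absolute.
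\end{theorem}
Proof. Run the dynamic program on $I'$, with $W\lesssim1/\eta$ equal to the bound of Lemma~\ref{lem:width}. We claim that, after each move of the plan, the corresponding table entry holds a state whose score is at least that of the plan, minus the sum of $E_{B,C}$ over the merges so far.

This holds at the start. A read can be copied exactly. For a merge $(B,C)$, the stored state has the same signature as the plan, so it contains distinct pieces $B',C'$ with the labels of $B,C$. By Lemma~\ref{lem:loss}, merging them gives a state with the next signature and the required score. The table keeps a state that scores at least as much. This proves the claim.

The last signature of the plan consists of at most $m$ final labels, for which the score is the expected reward. So the schedule returned earns at least $\OPT-L^c\eta^2m$, for an absolute constant $c$. Let $\eta$ be the largest power of two with $L^c\eta^2\le\eps/2$. For small $\eps$ it lies in $[\eps,\sqrt\eps]$. By \eqref{eq:norm}, the schedule is $(1-\eps)$-approximate for $I'$.

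Now $W\lesssim1/\sqrt\eps$, so the table has at most $(n+1)^2(n|\mathcal L|+1)^W=2^{\tilde O(1/\sqrt\eps)}$ entries. Each is processed in time $\eps^{-O(1)}$ with exact arithmetic. Lemma~\ref{lem:reduce} takes a further $|I|^{O(1)}+\eps^{-O(1)}$ time. Dividing $\eps$ by an absolute constant completes the proof. \qed

Taking $\eps=(\log\log|I|)^{c}/\log^2|I|$, for a large constant $c$, gives a polynomial-time algorithm with ratio $1-(\log|I|)^{-2+o(1)}$. We next show that the square root in the theorem is best possible under the Satisfiability Hypothesis. As for LZF in \cite{AL}, equal Z-ratios suffice for tightness.

\begin{proposition}\label{prop:tight}
Let $0<\delta<1/2$. Suppose that a deterministic algorithm finds $(1-\eps)$-approximate schedules in time $2^{O(\eps^{-1/2+\delta})}|I|^{O(1)}$ on instances with all $Z_j=1$. Then 3SAT with $s$ clauses can be decided in time $2^{O(s^{1-\delta/2})}$.
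\end{proposition}
Proof. We use the following consequence of Dinur's quasi-linear PCP theorem \cite{Dinur} and the degree reduction of \cite{PY}. A formula with $s$ clauses can be transformed in polynomial time into a 3-CNF formula with $N\le s(\log s)^{O(1)}$ clauses, in which each variable occurs $O(1)$ times. If the original is satisfiable, so is the new formula. Otherwise every assignment falsifies $\Omega(N)$ clauses. Fix an integer $d\ge4/\delta$. Constants below may depend on $d$.

\emph{Step 1: an orientation problem.} As in the standard reduction to one-in-three satisfiability \cite{Schaefer}, replace each clause $x\vee y\vee z$ by the triples $(\neg x,a_1,a_2)$, $(y,a_2,a_3)$ and $(\neg z,a_3,a_4)$, with new variables $a_i$. The clause holds if and only if the $a_i$ can be set so that each triple has exactly one true literal.

We build a multigraph with edge weights and vertex demands. A variable with $o$ occurrences in the triples gives two literal vertices of demand $o$, joined by an edge of weight $o$. Each triple gives a vertex of demand $1$, joined to its three literals, and a vertex of demand $2$, joined to their negations. These edges have weight $1$. Degrees and weights are bounded, and the total demand equals the total weight.

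An orientation \emph{satisfies} a vertex if the weight entering it equals its demand. Call a literal true if the edge between it and its negation points to it. A literal vertex is satisfied exactly when it is true and all its other edges leave it, or it is false and they all enter it. So if the formula is satisfiable, some orientation satisfies every vertex. Conversely, if a triple does not have exactly one true literal, then its vertex of demand $1$, or a neighbour of that vertex, is unsatisfied. So if the formula is unsatisfiable, every orientation leaves $\Omega(N)$ vertices unsatisfied.

\emph{Step 2: addresses.} Give the vertices distinct addresses in $\{0,\dots,b-1\}^d$, with $b=O(N^{1/d})$. Partition the edges into $O(1)$ matchings. For each matching, choose a permutation of the address space that sends one end of each edge to the other.

Such a permutation can be factored in polynomial time into $2d-1$ permutations, each changing only one fixed coordinate \cite{Benes}. To see this, join the last $d-1$ coordinates of each point to those of its image, and properly colour the edges of this $b$-regular bipartite multigraph with $b$ colours. Change the first coordinate to the colour, recurse within each colour, and then correct the first coordinate.

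Replace each edge by a path of $2d$ edges of the same weight, and give the new vertices that weight as their demand. The edge in position $i=0,\dots,2d-1$ gets the address reached from the first end after $i$ factors. Its \emph{kind} is the pair (matching, $i$). The following facts are immediate.
\begin{itemize}
\item An edge is determined by its kind and address.
\item The edges at any vertex have distinct kinds.
\item The edges at an original vertex all have the address of that vertex.
\item The two addresses at a new vertex agree except possibly in one coordinate, which is determined by their kinds.
\end{itemize}
A path whose new vertices are all satisfied is oriented consistently. So the conclusions of Step~1 still hold for the new graph, which has $m=\Theta(N)$ vertices.

\emph{Step 3: sizes.} We use squared norms as in Behrend's construction \cite{Behrend}. The \emph{code} of an edge with position $i$ and address $x$ is a vector of digits. It contains a leading digit $1$, an indicator digit for each kind, the $d$ coordinates of $x$, the number $\|x\|^2$, and two check digits. Check digit $i\bmod2$ is the coordinate of $x$ that the next factor may change, or $0$ if there is no next factor. The other check digit is $0$.

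Each edge gives two jobs. Both carry its code, followed by a last digit that is $0$ for one job and the edge weight for the other. The \emph{target} of a vertex is the sum of the codes of its edges, followed by its demand.

We claim that a set of these jobs whose vectors sum to the target of a vertex consists of one job from each incident edge. The indicator digits force one job of each incident kind. At an original vertex with address $x$, the coordinate and norm digits force the addresses $y$ of these jobs to satisfy $\sum_y\|y-x\|^2=0$. At a new vertex, a check digit fixes the exceptional coordinate of the job in the earlier position, and the coordinate sum fixes it for the other job. The same computation then applies to the other $d-1$ coordinates. This proves the claim.

Let $\Delta$ be the maximum degree. Read the vectors as mixed-radix integers, with each radix just above $\Delta$ times the largest value of that digit in a job. The leading digit then has place value $U=O(b^{d+4})$, and every target $T_x$ is below $(\Delta+1)U$. A set of jobs of total size $T_x$ has at most $\Delta$ members, so no carries occur and the claim applies. Let $H=4(\Delta+1)U$, and add for each vertex $x$ an \emph{anchor} job of size $H-T_x\ge3H/4$. All the sizes together sum to $mH$.

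\emph{Step 4: the gap.} Consider an assignment of all jobs to $m$ machines, with total sizes $Y_1,\dots,Y_m$. If an orientation satisfies all vertices, give each vertex its anchor and one job of each incident edge, with the nonzero last digit going to the head. Then every $Y_h$ equals $H$.

Conversely, call a vertex good if its anchor is on a machine with $Y_h=H$. That machine has no other anchor, so it holds one job of each incident edge. Direct each edge to a good end that holds its job with nonzero last digit, if there is one. Otherwise the edge has an end that is not good; direct it there. This satisfies all good vertices. A machine with $t\ge1$ anchors and $Y_h\ne H$ has $|Y_h-H|\ge t$. So for an unsatisfiable formula,
\[
\sum_h(H-Y_h)^+=\tfrac12\sum_h|Y_h-H|=\Omega(m).
\]

Let $\alpha=1-1/H$. Give a job of size $y$ the success probability $\alpha^y$ and Z-ratio $1$. This instance has polynomial length, and the reward of an assignment is $m-\sum_h\alpha^{Y_h}$. In the satisfiable case, $m(1-\alpha^H)$ is attainable. In the unsatisfiable case, apply $e^y\ge1+y+(y^+)^2/2$ with $y=(H-Y_h)\ln(1/\alpha)$. The linear terms cancel. Since $\alpha^H\ge1/4$, $\ln(1/\alpha)\ge1/H$ and the $Y_h$ are integers, every schedule earns at most
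\[
m(1-\alpha^H)-\Omega(m/H^2).
\]
A suitable $\eps=\Theta(H^{-2})$ therefore distinguishes the two cases. As $H=O(N^{1+\delta})$, we have $\eps^{-1/2+\delta}=O(N^{(1+\delta)(1-2\delta)})=O(s^{1-\delta/2})$. \qed

\section{An approximation bound for many machines}\label{sec:many}

The worst-case ratio of LZF stays bounded away from $1$ as $m$ grows \cite{AL}. We now give a polynomial-time algorithm whose ratio tends to $1$, in a more general model. The machines form any number of \emph{classes}. Class $c$ has $m_c$ identical machines, on which job $j$ has success probability $\pi_{cj}\in(0,1)$ and reward $r_{cj}\ge0$. UJP is the case of one class. The proof applies the rounding argument of Beck and Fiala \cite{BF} to a time-indexed linear program. Discrepancy bounds were used in a similar spirit for bin packing in \cite{EPR}.

\begin{theorem}\label{thm:many}
If every class has at least $k\ge2$ machines, a schedule of expected reward at least $(1-O(\log^2k/k))\OPT$ can be found deterministically in time $|I|^{O(1)}$. In particular, UJP has a polynomial-time approximation with ratio $1-O(\log^2m/m)$.
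\end{theorem}
Proof. If $k\ge n$, each job can have a machine of its best class to itself. So let $k<n$, and put $\eps=1/k$ and $T=\lceil\ln k\rceil$. Define $p_{cj}$ and $w_{cj}$ as before. A job that starts after total length $t$ earns $w_{cj}e^{-t}$. Deleting from an optimal schedule the jobs that start after $T$ loses at most a fraction $\eps$. In computations, we replace the lengths and the numbers $e^{-t}$ by rational underestimates within a factor $1+\eps$.

Cap the lengths at $T+2$. Call $j$ \emph{short} for class $c$ if $p_{cj}\le\eps^2$. Otherwise call it \emph{long}, and round $p_{cj}$ down to a multiple of $\eps^3$. Short jobs will be placed in \emph{containers} of length $\eps$. For each multiple $t$ of $\eps^3$ in $[0,T+1]$, let $x_{cjt}\ge0$ indicate that $j$ has nominal start $t$ in class $c$, and let $y_{ct}\ge0$ count the containers that start there. Maximize $\sum w_{cj}e^{-t}x_{cjt}$ subject to the following constraints.
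\begin{itemize}
\item[(i)] For each job, $\sum_{c,t}x_{cjt}$ plus a nonnegative slack variable equals $1$.
\item[(ii)] At any time, at most $m_c$ long jobs and containers of class $c$ are in progress.
\item[(iii)] For all $c$ and $t$, $\ \sum_{t'\le t}\big(\sum_{j\text{ short}}(p_{cj}/\eps)x_{cjt'}-y_{ct'}\big)\le0$.
\end{itemize}

To obtain a feasible solution, scan each machine of the truncated optimal schedule and remove its short jobs. Whenever their cumulative length exceeds that of the containers so far, insert a container in place of the current short job. Give each short job the start of the latest container. No start increases by more than $\eps$, so the optimum of the program is at least $(1-O(\eps))\OPT$.

We round an optimal solution. The grid of start and end times has $h=O(\log k)$ levels of dyadic intervals. For each class and dyadic interval, form three sums: the amount of long jobs and containers starting in it, the amount ending in it, and its contribution to the left side of (iii). A variable occurs in at most $3h$ sums, with coefficients in $[-1,1]$. Call a sum \emph{active} while it contains more than $6h$ nonintegral variables.

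If there are $F>0$ nonintegral variables, then fewer than $F/2$ sums are active, and at most $F/2$ equations (i) contain such a variable. So these variables can be moved along a line that preserves the active sums and the equations (i). Move in a direction that does not decrease the objective, until one more variable is integral, and repeat.

Each variable stays between its original floor and ceiling, so each sum changes by at most $6h$. An initial part of the grid is a disjoint union of at most $h$ dyadic intervals. Hence the integral solution violates (ii) by at most $12h^2$ and (iii) by at most $6h^2$. Add $6h^2$ containers at time $0$ in each class, which restores (iii). The long jobs and containers of class $c$ are now intervals with overlap at most $m_c+18h^2$, so they fit on that many machines.

In each class, take the containers and the short jobs in order of their starts, and fill each container until its content reaches $\eps$. By (iii), every short job enters a container that starts no later than its nominal start. A container holds at most $\eps+\eps^2$. So true lengths exceed nominal ones by a factor at most $1+O(\eps)$, except for capped jobs, which are last on their machines. Each job therefore starts at most $O(\eps T)$ after its nominal start, and we lose a fraction $O(\eps T)$ of the reward.

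Finally, keep the best $m_c$ machines of each class. This retains a fraction at least $k/(k+18h^2)$ of the reward, and the bound follows. \qed

\begin{thebibliography}{99}

\bibitem{ADP} A. Agnetis, P. Detti, M. Pranzo, The list scheduling algorithm for scheduling unreliable jobs on two parallel machines, \emph{Discrete Applied Mathematics} 165 (2014), 2--11.

\bibitem{ADPS} A. Agnetis, P. Detti, M. Pranzo, M.S. Sodhi, Sequencing unreliable jobs on parallel machines, \emph{Journal of Scheduling} 12 (2009), 45--54.

\bibitem{ALPS} A. Agnetis, R. Leus, E. Perneel, I. Salvadori, The Unreliable Job Selection and Sequencing Problem, arXiv:2511.17105 (2025).

\bibitem{AL} A. Agnetis, T. Lidbetter, The Largest-Z-ratio-First algorithm is 0.8531-approximate for scheduling unreliable jobs on $m$ parallel machines, \emph{Operations Research Letters} 48 (2020), 405--409.

\bibitem{AAWY} N. Alon, Y. Azar, G.J. Woeginger, T. Yadid, Approximation schemes for scheduling on parallel machines, \emph{Journal of Scheduling} 1 (1998), 55--66.

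\bibitem{BF} J. Beck, T. Fiala, ``Integer-making'' theorems, \emph{Discrete Applied Mathematics} 3 (1981), 1--8.

\bibitem{Behrend} F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, \emph{Proceedings of the National Academy of Sciences} 32 (1946), 331--332.

\bibitem{Benes} V.E. Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}, Academic Press, 1965.

\bibitem{CTV} L. Chen, L. Tao, J. Verschae, Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$, \emph{Proceedings of SODA 2022}; arXiv:2107.06261.

\bibitem{Dinur} I. Dinur, The PCP theorem by gap amplification, \emph{Journal of the ACM} 54 (2007), article 12.

\bibitem{EPR} F. Eisenbrand, D. P\'alv\"olgyi, T. Rothvo\ss, Bin packing via discrepancy of permutations, \emph{ACM Transactions on Algorithms} 9 (2013).

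\bibitem{EL} L. Epstein, A. Levin, An efficient polynomial time approximation scheme for minimizing the total weighted completion time on uniformly related machines, \emph{Proceedings of WADS 2025}, LIPIcs 349, article 25.

\bibitem{Mitten} L.G. Mitten, An analytic solution to the least cost testing sequence problem, \emph{Journal of Industrial Engineering} 11 (1960), 17.

\bibitem{PY} C.H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, \emph{Journal of Computer and System Sciences} 43 (1991), 425--440.

\bibitem{Schaefer} T.J. Schaefer, The complexity of satisfiability problems, \emph{Proceedings of STOC 1978}, 216--226.

\bibitem{SW} M. Skutella, G.J. Woeginger, A PTAS for minimizing the total weighted completion time on identical parallel machines, \emph{Mathematics of Operations Research} 25 (2000), 63--75.

\bibitem{SH} R.E. Stearns, H.B. Hunt III, Power indices and easier hard problems, \emph{Mathematical Systems Theory} 23 (1990), 209--225.

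\end{thebibliography}

\end{document}
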